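# Size Limits of Formulations for Minimum Connectivity Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum connectivity interdiction, at most $k$ nodes of a graph with $n$ nodes and $m$ edges are deleted so that few pairs of nodes stay connected. The linear relaxation of the exponentially large path formulation has an equivalent formulation with $O(nm)$ constraints. This paper studies whether a smaller one exists when arbitrary auxiliary variables are allowed. The main result is that $O(nm)$ is worst-case optimal, up to a polylogarithmic factor, at every density up to $m=\Theta(n^{4/3})$: on explicit graphs, every equivalent formulation has $\Omega(nm/\log^6 n)$ inequalities. In contrast, almost all graphs admit an equivalent formulation with $O(n^2\log^6 n)$ constraints, where the known one has $\Theta(n^3)$. Finally, if the relaxation only has to be at least as strong as the path relaxation, then $O(n^2k)$ constraints suffice on every graph. For small budgets, a stronger formulation can therefore be polynomially smaller than every equivalent one.

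**Keywords:** network interdiction, critical nodes, extended formulations, extension complexity

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges, and let $k\ge 1$ be an integer budget. The critical node problem asks for at most $k$ nodes whose deletion minimizes the number, or the total cost, of the pairs that remain connected (Arulselvan et al., 2009). Let $x_v$ indicate that $v$ is deleted, and let $u_{ij}=u_{ji}$ indicate that $i$ and $j$ remain connected. For a path $P$, write $x(P)$ for the sum of $x_v$ over all its nodes, ends included. The path formulation of Di Summa et al. (2011, 2012) has the linear relaxation

$$u_{ij}+x(P)\ge 1,\qquad i\ne j,\ P \text{ a path from } i \text{ to } j, \tag{1.1}$$

$$\sum_{v\in V}x_v\le k,\qquad x\in[0,1]^V,\qquad u\ge 0. \tag{1.2}$$

Denote this polyhedron by $Q(G,k)$. A linear system in $x$, $u$ and auxiliary variables is an *equivalent formulation* if its projection onto $(x,u)$ is $Q(G,k)$. Its *size* is its number of inequalities. The upper bounds in this paper also bound the numbers of equations and variables.

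This definition is hardly more restrictive than equality of LP bounds. Suppose a system has the same optimal value as (1.1)–(1.2) for every linear objective with nonnegative pair costs. Renaming its variables $u$ to $u'$ and adding the $\binom n2$ inequalities $u\ge u'$ makes it an equivalent formulation.

Equivalent formulations of size $O(nm)$ are known for connected graphs, and so are weaker formulations of size $O(n^2)$. The question addressed here is whether the strength of the former can be had at the size of the latter. Table 1 summarizes the answers.

| Relaxation required | Graphs | Size |
|---|---|---|
| equivalent | worst case, $n\le m=O(n^{4/3})$ | $\Omega(nm/\log^6 n)$ |
| equivalent | any two disjoint sets of more than $\tau$ nodes are adjacent | $O(n^2\tau^2\log^4 n)$ |
| equivalent | almost all | $O(n^2\log^6 n)$ |
| at least as strong | all | $O(n^2k)$ |

*Table 1: Bounds proved in this paper.*

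Section 2 recalls earlier work. Section 3 proves the lower bound, and Section 4 constructs the formulation for dense graphs. Section 5 treats stronger relaxations and other connectivity measures. Section 6 lists what remains open. Logarithms are binary, and $[h]=\{1,\dots,h\}$.

## 2. Known Formulations and Related Techniques

Arulselvan et al. (2009) model connectivity with $O(n^3)$ triangle inequalities. Dinh and Thai (2011) reduce their number to $O(nm)$. Veremyev et al. (2014) obtain $O(n^2)$ constraints by aggregation, which weakens the relaxation. Pavlikov (2018) discards the triangle inequalities of neighbors that are not "essential" and proves that the remaining system, called P2, still gives the path bound. That paper also observes that its filter is unlikely to remove much on dense networks.

The following version of the $O(nm)$ system will be convenient. To (1.2), add for every source $j\in V$ a vector $y^j\in\mathbb R^V$ with

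$$y^j_j=1-x_j,\qquad u_{jv}\ge y^j_v,\quad v\ne j, \tag{2.1}$$

$$y^j_a\le y^j_b+x_b,\qquad a,b \text{ adjacent}. \tag{2.2}$$

Summing (2.2) along a path and using (2.1) gives (1.1). Conversely, let $(x,u)\in Q(G,k)$, and let $d(j,v)$ be the least value of $x(P)$ over paths from $j$ to $v$, with $d(j,j)=x_j$. Then

$$y^j_v=\max\{0,\,1-d(j,v)\} \tag{2.3}$$

satisfies (2.1) and (2.2). This is, in substance, Proposition 3.1 of Pavlikov (2018).

Since $Q(G,k)$ is full-dimensional and contains no line, every equivalent formulation has size at least $\binom n2$. To my knowledge, no superquadratic lower bound was known.

Lower bounds of this kind start from the factorization argument of Yannakakis (1991). For a single source, (2.2) is closely related to the stable set polytope of a bipartite graph. For that polytope, Aprile et al. (2017) prove the upper bound $O(n^2/\log n)$ and, using point–line incidences, the worst-case lower bound $\Omega(n\log n)$. A bound for one source cannot simply be multiplied by $n$, because all sources share the same $n$ variables $x_v$, and $Q(G,k)$ constrains only whole paths. Pelleriti and Pokutta (2026) prove a near-cubic bound for the spanning tree polytope. As in their work, our test points are drawn at random after the factorization has been fixed. The rest of our argument is a dimension count.

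The construction of Section 4 uses the two-level hashing of Fredman et al. (1984). Kaibel et al. (2012) used perfect hashing in extended formulations. The closest idea is due to Krapivin et al. (2026), who use hash tables to encode, in conjunctive normal form, the independent sets of bipartite graphs with small bipartite independence number. Here the fractional points must also be described exactly.

## 3. A Lower Bound for Equivalent Formulations

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and every integer $h$ with $64\le h\le n^{1/3}/2$. There is a connected graph $G$ with $n$ nodes and $m=\Theta(nh)$ edges such that, for every $k\ge1$, every equivalent formulation has size at least $c\,nm/\log^6 n$.*

The proof has three parts. We first construct the graph and a family of feasible points. We then show that each inequality of a formulation can serve only a few pairs of terminals and a few further nodes. A dimension count completes the argument.

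### 3.1. The Graph and the Test Points

Put $B=\lfloor n/(7h)\rfloor$ and $\nu=hB$. Then $B\ge h^2$ and $n/14\le\nu\le n/7$. A *line* is a function $t\mapsto\alpha t+\beta$ on $[h]$, with slope $\alpha\in[h]$ and $\beta\in[B]$. This is the standard grid configuration of Elekes (2002). Let $I$ and $J$ be disjoint copies of the set of all $\nu$ lines. The nodes of $G$ are:

- the *terminals* $I\cup J$;
- the *hubs* $t\in[h]$;
- the *left nodes* $a_t(i)=(\text{left},t,i(t))$, for $i\in I$ and $t\in[h]$;
- the *right nodes* $b_t(j)=(\text{right},t,j(t))$, for $j\in J$ and $t\in[h]$.

We say that $a_t(i)$ *lies on* $i$ and that $b_t(j)$ lies on $j$. Several lines may pass through the same node. The edges of $G$ are the edges of the paths

$$i,\ a_t(i),\ t,\ b_t(j),\ j.$$

Such a path is called a *route* and is denoted by $(i,t,j)$. Let $\Omega=I\times[h]\times J$ be the set of routes.

Lines take values in $[2B]$, so at most $6\nu+h\le n$ nodes have been used. Attach leaves to hub $1$ until there are exactly $n$ nodes. The graph is connected, and $2\nu h\le m\le 2\nu h+n$. Two properties of lines will be needed:

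**(L1)** Two distinct lines of $I$, or of $J$, have at most one node in common.

**(L2)** If $j'(s)=j(s)$ and $j'$ has smaller slope than $j$, then $j'(t)<j(t)$ for all $t>s$.

For a pair $e=(i,j)\in I\times J$, let $\delta_e\in\mathbb R^\Omega$ be the indicator vector of the $h$ routes joining $i$ and $j$.

Consider sets $T\subseteq I$, $T'\subseteq J$ and $R\subseteq[h]$. A left node is *closed* if its hub is in $R$ and it lies on a line of $T$. A right node is *closed* if its hub is not in $R$ and it lies on a line of $T'$. Every route contains at most one closed node. Let $\chi\in\{0,1\}^\Omega$ indicate the routes that contain one, and define

$$\sigma(T,T',R)=\chi-\sum_{e\in T\times T'}\delta_e . \tag{3.1}$$

Every route joining a pair of $T\times T'$ contains a closed node. Hence $\sigma(T,T',R)$ is nonnegative and vanishes on those routes.

**Lemma 3.2.** *Suppose that $Q(G,k)$ has an equivalent formulation of size $r-1$. Then there is a set $\mathcal V$ of at most $r$ nonnegative vectors in $\mathbb R^\Omega$ such that every vector (3.1) is a nonnegative combination of vectors of $\mathcal V$.*

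*Proof.* Given $T,T',R$, put $x_v=1/n$ on terminals and closed nodes, and $x_v=0$ elsewhere. Put $u_{ij}=1-3/n$ on $T\times T'$, $u_{ij}=1-2/n$ on the rest of $I\times J$, and $u_{ij}=1$ on all other pairs. Then (1.2) holds.

A path from $I$ to $J$ that is not a route contains at least three terminals, so it satisfies (1.1). On the routes, the slacks of (1.1) form the vector $\sigma(T,T',R)/n\ge0$. Thus $(x,u)\in Q(G,k)$.

Let $g_1\ge0,\dots,g_{r-1}\ge0$ be the inequalities of the formulation, and put $g_r\equiv1$. By Farkas' lemma, on the feasible set the slack of a route $\omega$ equals $\sum_\rho v_\rho(\omega)g_\rho$, with constants $v_\rho(\omega)\ge0$. Take $\mathcal V=\{v_1,\dots,v_r\}$ and evaluate these identities at a feasible point that projects to $(x,u)$. ∎

Fix such a set $\mathcal V$. We may assume $r\le n^4$, since otherwise there is nothing to prove. Put $\Delta=\lceil 9\log n\rceil$.

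### 3.2. The Structure of the Vectors of $\mathcal V$

Choose $I'\subseteq I$, $J'\subseteq J$ and $R\subseteq[h]$ by including each element independently with probability $1/2$. For every route $\omega=(i,s,j)$ define

$$T_\omega=\{i'\in I':\ i'(s)=i(s)\},$$

$$T'_\omega=\{j'\in J':\ j'(s)=j(s),\ \operatorname{slope}(j')\le\operatorname{slope}(j)\},$$

and let $\sigma_\omega=\sigma(T_\omega,T'_\omega,R)$. The route $\omega$ is *selected* if $i\in I'$, $s\in R$ and $j\in J'$.

The routes in the support of a vector $v\in\mathcal V$ are called the *routes of $v$*. We say that $v$ *fits* $\omega$ if $\sigma_\omega$ is positive on all routes of $v$. In that case every route of $v$ contains a closed node. Only vectors that fit $\omega$ can have a positive coefficient in a representation of $\sigma_\omega$.

**Lemma 3.3.** *The sets $I',J',R$ can be chosen so that at least $\nu^2h/16$ routes are selected and the following holds whenever $v\in\mathcal V$ fits $\omega=(i,s,j)$.*

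*(a) At each hub $t\in R\setminus\{s\}$, the routes of $v$ use fewer than $\Delta$ left nodes.*

*(b) There are a set $F\ni s$ of at most $\Delta$ hubs and a set $\Lambda\subseteq T_\omega\cup T'_\omega$ of fewer than $\Delta^2$ lines such that every route of $v$ with hub outside $F$ has both its left and its right node on lines of $\Lambda$.*

*Proof.* There are at most $n^7$ pairs $(v,\omega)$. Fix one, and call the lines through $a_s(i)$ and the lines through $b_s(j)$ *candidates*. By (L1), a node at a hub $t\ne s$ lies on at most one candidate. We exclude three kinds of bad events.

1. For some hub $t\ne s$, the routes of $v$ use at least $\Delta$ left nodes at $t$, and all of these lie on lines of $T_\omega$. For a given $t$, this requires $\Delta$ specified candidates to belong to $I'$. The probability is therefore at most $h2^{-\Delta}\le n^{-8}$.

2. Condition on $I'$ and $J'$. Call a hub $t$ *forced* if some route of $v$ at $t$ has its left node on no line of $T_\omega$, or its right node on no line of $T'_\omega$. For $v$ to fit $\omega$, the first case requires $t\notin R$ and the second requires $t\in R$. The bad event is that there are at least $\Delta$ forced hubs and $v$ fits $\omega$. Its probability is at most $2^{-\Delta}\le n^{-9}$.

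3. For a set $F\ni s$ of at most $\Delta$ hubs, let $\Lambda(F)$ be the set of candidates that pass through the left or right node of some route of $v$ with hub outside $F$. This set is not random. The bad event is that some $F$ has $|\Lambda(F)|\ge\Delta^2$ and $\Lambda(F)\subseteq I'\cup J'$. Its probability is at most $n^\Delta2^{-\Delta^2}\le n^{-8}$.

Over all pairs $(v,\omega)$, the bad events have total probability at most $3/n$. The fraction of selected routes has mean $1/8$, so it is at least $1/16$ with probability at least $1/16$. For large $n$, some outcome therefore has enough selected routes and no bad event.

In this outcome, let $v$ fit $\omega$. At hubs of $R$, all left nodes used by $v$ lie on lines of $T_\omega$, which gives (a). For (b), let $F$ consist of $s$ and the forced hubs, so $|F|\le\Delta$. Outside $F$, each left or right node used by $v$ lies on a line of $T_\omega\cup T'_\omega$, and that line is the only candidate through the node. Hence $\Lambda=\Lambda(F)$ is contained in $T_\omega\cup T'_\omega$, and so $|\Lambda|<\Delta^2$. ∎

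Fix $I',J',R$ as in the lemma. Let $\Omega(a)$ be the set of routes through a left node $a$. It is partitioned into *cells* $\Omega(a,b)$, according to the right node $b$ of the route. For $e=(i,j)$ write

$$C_t(e)=\Omega\big(a_t(i),b_t(j)\big).$$

A pair $e$ is *long* for $v$ if $v$ has a route in $C_t(e)$ for more than $2\Delta^2$ hubs $t$. Assign every route of $v$ that belongs to a cell of some long pair to one such pair. This splits $v$ into nonnegative parts,

$$v=v^0+\sum_{e}v^e. \tag{3.2}$$

Here $v^e$ is supported on $\bigcup_tC_t(e)$ and is zero unless $e$ is long, while $v^0$ vanishes on all cells of long pairs. The splitting depends only on $v$.

**Lemma 3.4.** *Suppose that $v\in\mathcal V$ fits at least one route.*

*(a) There are at most $\Delta^4$ long pairs for $v$. They all belong to $T_\omega\times T'_\omega$ whenever $v$ fits $\omega$.*

*(b) There is a set $A(v)$ of at most $6\Delta^6$ left nodes with the following property. If $v$ fits a route with hub $s$, and $v^0$ is nonzero on $\Omega(a)$ for a left node $a$ at a hub of $R\setminus\{s\}$, then $a\in A(v)$.*

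*Proof.* Let $v$ fit a route $\omega$ with hub $s$, and take $F,\Lambda$ from Lemma 3.3.

(a) Let $(i',j')$ be long. At more than $\Delta^2$ hubs outside $F$, the node of $i'$ is used by $v$ and hence lies on a line of $\Lambda$. Two of these nodes lie on the same line of $\Lambda$, and by (L1) that line is $i'$. In the same way $j'\in\Lambda$.

(b) Count the left nodes at hubs of $R\setminus\{s\}$ that are used by $v^0$. At hubs in $F$ there are at most $\Delta^2$ of them, by Lemma 3.3(a). Every route of $v^0$ with hub $t\notin F$ lies in $C_t(e)$ for one of at most $\Delta^4$ pairs $e$ of lines of $\Lambda$. Such a pair is not long, so it accounts for at most $2\Delta^2$ cells. The total is at most $3\Delta^6$.

Let $A(v)$ consist of these nodes. If $v$ also fits a route with a hub $s'\ne s$, add the corresponding nodes for one such route. This covers hub $s$ whenever the statement requires it. ∎

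### 3.3. Proof of Theorem 3.1

Discard the vectors of $\mathcal V$ that fit no route. For every left node $a$ and every pair $e\in I\times J$, define

$$V_a=\operatorname{span}\Big(\{\mathbf 1\}\cup\{v^0|_{\Omega(a)}:\ a\in A(v)\}\Big)\subseteq\mathbb R^{\Omega(a)},$$

$$W_e=\operatorname{span}\Big(\{\delta_e\}\cup\{v^e:\ v\in\mathcal V\}\Big)\subseteq\mathbb R^{\Omega}.$$

Every vector of $W_e$ is supported on $\bigcup_tC_t(e)$. By Lemma 3.4,

$$\sum_a\dim V_a+\sum_e\dim W_e\le n+\nu^2+7r\Delta^6. \tag{3.3}$$

We show that the left-hand side is at least the number of selected routes.

Order the right nodes at a hub by their last coordinate. For a cell $C=\Omega(a,b)$, let $U_C$ consist of the restrictions to $C$ of those vectors of $V_a$ that vanish on $\Omega(a,b')$ for all $b'>b$. These spaces are the successive quotients of a filtration of $V_a$, so

$$\sum_b\dim U_{\Omega(a,b)}=\dim V_a. \tag{3.4}$$

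For $s=0,\dots,h$, put

$$W_e^s=\big\{X\in W_e:\ X|_{C_t(e)}\in U_{C_t(e)}\text{ for all } t\in R \text{ with } t>s\big\}.$$

These subspaces increase with $s$. Call the route $(i,s,j)$ a *jump* if $W_e^{s-1}\ne W_e^s$ for $e=(i,j)$. There are at most $\sum_e\dim W_e$ jumps. The remaining selected routes are counted in two steps.

**1. Each selected route that is not a jump yields a vector in the space of its cell.**

Let $\omega=(i,s,j)$ be such a route. Put $e=(i,j)$ and $\Pi=T_\omega\times T'_\omega$, so that $e\in\Pi$. Write $\sigma_\omega=\sum_v\lambda_vv$, where $\lambda_v\ge0$ and the sum runs over the vectors that fit $\omega$. For $e'\in\Pi$, let

$$X_{e'}=\delta_{e'}+\sum_v\lambda_vv^{e'}\in W_{e'}.$$

By (3.1), (3.2) and Lemma 3.4(a),

$$\sum_{e'\in\Pi}X_{e'}=\chi-\sum_v\lambda_vv^0. \tag{3.5}$$

Take $t\in R$ with $t>s$, and restrict (3.5) to $\Omega(a)$, where $a=a_t(i)$. The node $a$ is closed, so $\chi$ restricts to $\mathbf 1$. By Lemma 3.4(b), the restricted right-hand side belongs to $V_a$.

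Now consider a term $X_{(i',j')}$ on the left. If $i'\ne i$, then $a_t(i')\ne a$ by (L1), and the term vanishes on $\Omega(a)$. If $i'=i$, its restriction is supported on the cell $\Omega(a,b_t(j'))$. For $j'\ne j$ we have $b_t(j')<b_t(j)$, by (L2). The restricted sum thus vanishes on all cells above $C_t(e)$ and coincides with $X_e$ on $C_t(e)$. Therefore $X_e|_{C_t(e)}\in U_{C_t(e)}$.

This holds for every such $t$, so $X_e\in W_e^s=W_e^{s-1}$. Since $s\in R$, we obtain

$$\xi_\omega:=X_e|_{C_s(e)}\in U_{C_s(e)}.$$

Moreover, $0\le\sum_v\lambda_vv^e\le\sigma_\omega$, and $\sigma_\omega$ vanishes on all routes joining pairs of $\Pi$. Hence

$$\xi_\omega(i,s,j)=1,\qquad \xi_\omega(i',s,j')=0\quad\text{for }(i',j')\in\Pi\setminus\{e\}. \tag{3.6}$$

**2. The vectors obtained in one cell are linearly independent.**

Fix a cell $C$. List its selected routes that are not jumps by nondecreasing slope of their terminal in $J$. If $(i',s,j')$ precedes $\omega$ in this list, then $i'\in T_\omega$ and $j'\in T'_\omega$. By (3.6), the vectors $\xi_\omega$, evaluated on the listed routes, form a triangular matrix with unit diagonal. So the list has at most $\dim U_C$ entries.

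By (3.4), at most $\sum_a\dim V_a$ selected routes are not jumps. Lemma 3.3 and (3.3) now give

$$\nu^2h/16\le n+\nu^2+7r\Delta^6.$$

For large $n$ and $h\ge64$ we have $n+\nu^2\le\nu^2h/32$. Thus

$$r\ge\frac{\nu^2h}{224\,\Delta^6}=\Omega\!\left(\frac{nm}{\log^6n}\right). \qquad ∎$$

## 4. A Smaller Equivalent Formulation for Dense Graphs

A *hole* of $G$ is a pair $(Z,M)$ of disjoint node sets with no edge between them. When all holes have a small side, most of the constraints (2.2) can be saved, however many edges the graph has.

**Theorem 4.1.** *Let $n\ge2$ and $1\le\tau\le n$ be integers, and suppose that every hole of $G$ satisfies $\min\{|Z|,|M|\}\le\tau$. Then, for every $k$, there is an equivalent formulation of size $O(n^2\tau^2\log^4n)$.*

Constraints (2.2) bound a maximum over the neighborhood $N(b)$. An aggregated constraint bounds a sum instead, and a sum of nonnegative terms equals their maximum when at most one term is nonzero. We therefore aggregate over buckets that isolate the nodes on the small side of a hole.

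Put $s=\lceil3\log n\rceil+1$.

**Lemma 4.2.** *There are maps $\varphi_1,\dots,\varphi_\tau:V\to[\tau]$ and $\psi_1,\dots,\psi_{s^2}:V\to[s^2]$ such that:*

*(a) for every $Z\subseteq V$ with $|Z|\le\tau$, some $\varphi_\ell$ takes each value at most $s$ times on $Z$;*

*(b) for every $Y\subseteq V$ with $|Y|\le s$, some $\psi_q$ is injective on $Y$.*

*Proof.* Choose the maps independently and uniformly. In (a) we may assume $|Z|=\tau$. One map fails for $Z$ with probability at most $\tau\binom\tau s\tau^{-s}\le n/s!\le n^{-2}$. So (a) fails with probability at most $n^\tau n^{-2\tau}\le1/n$.

In (b), one map fails for $Y$ with probability at most $1/2$. So (b) fails with probability at most $n^{2s}2^{-s^2}\le n^{-s}$. The two failure probabilities sum to less than $1$. ∎

Let $K$ be the set of pairs $(f,g)\in\mathbb R^V\times\mathbb R^V$ for which the following system has a solution. The indices range over $a,b\in V$, over $\ell,c\in[\tau]$, and over $q,c'\in[s^2]$.

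$$f_a=\sum_{\ell,q}w_{a\ell q},\qquad w\ge0, \tag{4.1}$$

$$g_b=\sum_\ell z_{b\ell},\qquad z_{b\ell}=\sum_q z_{b\ell cq}, \tag{4.2}$$

$$z_{b\ell cq}\ \ge\sum_{a\in N(b):\ \varphi_\ell(a)=c,\ \psi_q(a)=c'}w_{a\ell q}. \tag{4.3}$$

The set $K$ is a convex cone, and the system has $O(n\tau^2s^4)$ constraints and variables.

**Lemma 4.3.** *(a) If $(f,g)\in K$, then $f_a\le g_b$ for all adjacent $a,b$.*

*(b) If $(Z,M)$ is a hole with $|Z|\le\tau$, then $(\mathbf 1_Z,\mathbf 1-\mathbf 1_M)\in K$.*

*Proof.* (a) Taking $c=\varphi_\ell(a)$ and $c'=\psi_q(a)$ in (4.3) gives $z_{b\ell cq}\ge w_{a\ell q}$. Sum over $q$, and then over $\ell$.

(b) Let $g=\mathbf 1-\mathbf 1_M$, and choose $\ell$ by Lemma 4.2(a). For each $c$, choose $q(c)$ such that $\psi_{q(c)}$ is injective on $Z\cap\varphi_\ell^{-1}(c)$. Put $w_{a\ell q}=1$ for $a\in Z$ and $q=q(\varphi_\ell(a))$. Put $z_{b\ell}=z_{b\ell c\,q(c)}=g_b$ for all $b$ and $c$. Set all other variables to zero.

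Then (4.1) and (4.2) hold. The right-hand side of (4.3) is at most $1$. It can be nonzero only for the chosen $\ell$, for $q=q(c)$, and for $b$ adjacent to $Z$. In that case $b\notin M$, and the left-hand side equals $1$. ∎

*Proof of Theorem 4.1.* Keep (1.2) and (2.1). For every source $j$, replace (2.2) by

$$y^j=f+\lambda\mathbf 1-g',\qquad y^j+x=g+\lambda\mathbf 1-f',\qquad (f,g),\,(f',g')\in K,\quad\lambda\in\mathbb R, \tag{4.4}$$

with separate auxiliary variables for each source. The size is as claimed.

For adjacent $a,b$, Lemma 4.3(a) gives $f_a\le g_b$ and $f'_b\le g'_a$. Hence (4.4) implies (2.2), and the projection is contained in $Q(G,k)$.

Conversely, let $(x,u)\in Q(G,k)$, and let $y=y^j$ be given by (2.3). For $\theta\in[0,2)$ put

$$Z_\theta=\{a:\ y_a>\theta\},\qquad M_\theta=\{b:\ y_b+x_b\le\theta\}.$$

By $x\ge0$ and (2.2), the pair $(Z_\theta,M_\theta)$ is a hole. Also,

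$$y=\int_0^2\mathbf 1_{Z_\theta}\,d\theta,\qquad y+x=\int_0^2(\mathbf 1-\mathbf 1_{M_\theta})\,d\theta.$$

Let $D$ be the set of $\theta$ with $|Z_\theta|\le\tau$, and let $D'=[0,2)\setminus D$. For $\theta\in D'$ we have $|M_\theta|\le\tau$. Let $\lambda$ be the measure of $D'$, and put

$$(f,g)=\int_D(\mathbf 1_{Z_\theta},\mathbf 1-\mathbf 1_{M_\theta})\,d\theta,\qquad (f',g')=\int_{D'}(\mathbf 1_{M_\theta},\mathbf 1-\mathbf 1_{Z_\theta})\,d\theta.$$

These are finite nonnegative combinations, so they belong to $K$ by Lemma 4.3(b). They satisfy (4.4). ∎

Consider now the random graph $G(n,p)$. For fixed $p\in(0,1)$, with high probability the non-neighbors of each node $i$ induce a connected graph to which every neighbor of $i$ is adjacent. All neighbors are then essential, and P2 has $\Theta(n^3)$ constraints.

**Corollary 4.4.** *Let $p=p(n)\in(0,1]$. With probability tending to $1$, the graph $G(n,p)$ has, for every $k$:*

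*(a) an equivalent formulation of size $O(n^2p^{-2}\log^6n)$;*

*(b) an equivalent formulation of size $O(n^{8/3}\log^2n)$;*

*(c) if $p$ is fixed, an equivalent formulation with $O(n^{2.38})$ nonzero coefficients.*

*Proof.* (a) Let $\tau=\lceil3p^{-1}\ln n\rceil$. A hole with both sides of size $\tau$ exists with probability at most $n^{2\tau}e^{-p\tau^2}\le1/n$. Apply Theorem 4.1 with $\min\{\tau,n\}$.

(b) If $p\ge n^{-1/3}\log^2n$, use (a). Otherwise $m=O(n^{5/3}\log^2n)$ with high probability, and the system of Section 2 suffices.

(c) Apart from the right-hand sides of (4.3), the formulation has $n^2\log^{O(1)}n$ nonzero coefficients. Fix $(\ell,c,q,c')$ and one of the two copies of $K$ in (4.4). The right-hand sides for all nodes $b$ and all sources $j$ are the entries of the product of a constant $n\times n$ matrix and an $n\times n$ matrix of variables.

With its first factor fixed, the bilinear algorithm of Coppersmith and Winograd (1990) computes this product by $O(n^{2.376})$ additions and scalar multiplications. Introduce one variable and one equation for each operation. Only $\log^{O(1)}n$ such products are needed. ∎

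For $p=1/2$, that is, for almost all graphs, the size in (a) is optimal up to the factor $O(\log^6n)$.

## 5. Stronger Relaxations and Other Connectivity Measures

### 5.1. Using the Budget

The test points of Lemma 3.2 are fractional, so a formulation that is stronger than $Q(G,k)$ may cut them off. For small budgets this can indeed reduce the size.

**Proposition 5.1.** *For every graph $G$ and every $k\ge1$, there is a linear system with $O(n^2k)$ constraints and nonzero coefficients whose projection is contained in $Q(G,k)$ and contains every point of $Q(G,k)$ with binary $x$.*

*Proof.* Call $X\subseteq V$ *robust* if $G[X]$ cannot be disconnected by deleting at most $k$ nodes. A *cover* of a graph consists of an edge set $E_0$ and a family of robust sets, such that every edge outside $E_0$ has both ends in one of these sets. Its *cost* is $|E_0|$ plus the sum of the sizes of the sets.

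Following the induction of Mader (1972), we show that $G[Y]$ has a cover of cost at most $2k(|Y|-k)$ whenever $|Y|\ge2k$. If $|Y|=2k$, put all edges into $E_0$. For $|Y|>2k$ there are three cases.

- Some node has degree at most $2k$ in $G[Y]$. Put its edges into $E_0$, remove it, and apply induction.
- The set $Y$ is robust. Use $Y$ itself, at cost $|Y|\le2k(|Y|-k)$.
- Otherwise, $Y=Y_1\cup Y_2$ for proper subsets with $|Y_1\cap Y_2|\le k$, such that every edge of $G[Y]$ lies in one of them. All degrees exceed $2k$, so $|Y_1|,|Y_2|>2k$. Induction gives cost at most $2k(|Y_1|+|Y_2|-2k)\le2k(|Y|-k)$.

If $n<2k$, then $m\le kn$. In all cases, $G$ has a cover of cost at most $2kn$.

Keep (1.2) and (2.1), and keep (2.2) only for the edges of $E_0$. For every source $j$ and every robust set $X$ of the cover, add a variable $\eta^j_X$ and the constraints

$$y^j_a\le\eta^j_X\le y^j_a+x_a,\qquad a\in X. \tag{5.1}$$

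These imply (2.2) inside $X$, so the projection is contained in $Q(G,k)$.

Now let $(x,u)\in Q(G,k)$ with $x$ binary. Let $y^j$ be the indicator vector of the component of $j$ after the deletion, with $y^j=0$ if $j$ is deleted. Put $\eta^j_X=1$ if $X$ meets this component, and $\eta^j_X=0$ otherwise. If $X$ meets the component, then all its undeleted nodes belong to it, because $X$ is robust. Hence all constraints hold. ∎

For fixed $k$ and the densest graphs of Theorem 3.1, this system has $O(n^2)$ constraints. Every equivalent formulation for the same graphs has $\Omega(n^{7/3}/\log^6n)$.

### 5.2. Other Measures

Pavlikov (2018) also models the size of the largest component and the number of components, through constraints that become tighter as $u$ increases. The systems of Theorem 4.1 and Proposition 5.1 can replace the connectivity constraints in those models.

In the distance-based problem (see Salemi and Buchanan, 2022), a pair counts only if it remains joined by a short path. There the lower bound extends to stronger formulations as well.

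**Corollary 5.2.** *Let $G$ and $h$ be as in Theorem 3.1, and let $k\ge h^2$. Let $Q_4$ be defined by (1.2) and the inequalities (1.1) for paths with at most four edges. Every linear system whose projection is contained in $Q_4$ and contains all binary points of $Q_4$ has $\Omega(nm/\log^6n)$ inequalities.*

*Proof.* The proof of Theorem 3.1 uses Lemma 3.2 only for sets $T,T'$ of at most $h$ lines. For these, at most $h^2$ nodes are closed. Let $x$ indicate the closed nodes. Put $u_{ij}=0$ on $T\times T'$ and $u_{ij}=1$ elsewhere.

The only paths from $I$ to $J$ with at most four edges are the routes, and their slacks form the vector $\sigma(T,T',R)$. So $(x,u)$ is a binary point of $Q_4$. The Farkas argument of Lemma 3.2 applies to these points, and the rest of the proof is unchanged. ∎

## 6. Conclusion

This paper examined how many constraints are needed to retain the path relaxation of minimum connectivity interdiction. For graphs with $O(n^{4/3})$ edges, no equivalent formulation improves on the known $O(nm)$ size by more than a polylogarithmic factor in the worst case. On dense random graphs, where filtering out inessential neighbors saves nothing, hashing reduces the size from cubic to nearly quadratic. When a stronger relaxation is acceptable, $O(n^2k)$ constraints suffice on every graph.

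Two questions remain open. First, for unrestricted density, the worst-case size of an equivalent formulation is only located between $\Omega(n^{7/3}/\log^6n)$ and $O(n^3)$. Second, Theorem 3.1 does not cover formulations that are strictly stronger than the path relaxation. Without a limit on path length, it is not known whether these can have nearly quadratic size for all graphs and all budgets. The results here concern size only, and the new formulations have not been tested computationally.
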